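# Implicit Regularization of Infinitesimally Perturbed Gradient Descent in Over-parameterized ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Liang and Fattahi explain implicit regularization through infinitesimally perturbed gradient descent (IPGD), assuming a smooth objective and a small deviation rate. ReLU networks satisfy neither assumption. We prove that IPGD nevertheless regularizes the standard two-layer ReLU network. Started at zero, with one stepsize for both layers and no penalty, it attains the best Barron-norm-penalized population risk up to any accuracy $\epsilon$. The labels are arbitrary, and the inputs need only be bounded with bounded marginal densities. At width $\exp(\tilde O(d))$, the numbers of samples and iterations are polynomial in the dimension $d$, the density bound and $1/\epsilon$. The mechanism is the supply of *dead* neurons, which the perturbations can revive in every direction. With any leaky ReLU, the same algorithm can need exponentially more time on a three-neuron target, even with infinite data.

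## 1 Introduction

A network with far more neurons than samples can fit arbitrary labels, so its test error depends on which solution training selects. Consider the standard two-layer ReLU network. For an input $x\in\mathbb R^d$ with $\|x\|\le1$, put $u=(x,1)/\sqrt2$, so that the last weight of each neuron is its bias. The parameter $\mathbf z=(z_1,\dots,z_m)$ consists of neurons $z_j=(a_j,w_j)\in\mathbb R\times\mathbb R^{d+1}$, and the network is

$$\varphi(\mathbf z)=\sum_{j=1}^m\psi(z_j),\qquad \psi(a,w)(x)=a\,\sigma(\langle w,u\rangle),\qquad \sigma(s)=\max\{s,0\}.$$

Given a loss $\ell$ and a probability measure $\mu$ on pairs $(x,y)$, usually an empirical one, training minimizes

$$f(\mathbf z)=L(\varphi(\mathbf z)),\qquad L(h)=\mathbb E_\mu\,\ell(h(x),y).$$

The natural measure of complexity for this model is the *Barron norm*

$$\|h\|_{\mathcal B}=\inf\Big\{\|\pi\|_{\rm TV}:\ h(x)=\int_{\|w\|=1}\sigma(\langle w,u\rangle)\,d\pi(w)\ \text{ for all }\|x\|\le1\Big\},$$

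where $\pi$ ranges over signed measures. It satisfies $\|\varphi(\mathbf z)\|_{\mathcal B}\le\|\mathbf z\|^2/2$. Minimizing $L(h)+\epsilon\|h\|_{\mathcal B}$, which corresponds to weight decay, avoids the curse of dimensionality in sample size [Bar93, Bac17]. A basic question is whether gradient descent (GD) can do so without the penalty.

Ma, Liang and Fattahi [MLF25] developed a general approach to such questions. Their algorithm, IPGD, occasionally adds an isotropic perturbation whose radius $\gamma$ affects the running time only through $\log(1/\gamma)$. If $f$ is smooth and its *deviation rate* from a low-dimensional invariant region is small, IPGD finds an approximate second-order stationary point near that region. They verify this for matrix sensing and leave networks with nonsmooth activations open.

### 1.1 Our Goal

We keep the architecture, the loss and the perturbations unchanged, and we assume no model for the labels.

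> *Does IPGD, run on the unregularized loss of a wide ReLU network, learn every function of bounded Barron norm with polynomially many samples and iterations?*

### 1.2 Major Challenges

First, the deviation rate is not small. An unused neuron grows at a rate given by its correlation with the current error, and this rate can be of order one until training is nearly complete.

Second, escaping strict saddles is not enough. Progress may require a neuron in a direction that no current neuron occupies. Once a neuron has outgrown the perturbation scale, perturbations cannot redirect it. Early training may align all the neurons that grow, however many there are.

Third, nothing keeps the parameters bounded. By time $H$, their norm may be of order $\sqrt H$, while their displacement over a quiet interval is of order $1/\sqrt H$. The Lipschitz bound on the change of the network is the product of these two quantities, so it does not improve with $H$.

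### 1.3 Overview of Our Contributions

**Global convergence without a penalty.** In polynomially many iterations, the training loss of IPGD falls below $\inf_h\{L(h)+\epsilon\|h\|_{\mathcal B}\}+2\epsilon$, and the Barron norm stays polynomially bounded (Theorem 1). The proof has two main ingredients.

- A neuron that is inactive on every input has zero gradient, so the perturbations make it perform a random walk. Such walks supply a fresh neuron in every direction at every perturbation.
- Convexity of $L$ bounds the change of the error by the *linearization error* of the network. Unlike the Lipschitz bound, this tends to zero as $H$ grows.

**Learning the Barron class.** The same inequality holds for the population risk, with a sample size that is polynomial in $d$ and poly-logarithmic in the width (Theorem 2).

**The role of dead neurons.** For every leaky ReLU, IPGD fails to fit a three-neuron target for a time $\gamma^{-\Omega(1)}$. With ReLU and the same parameters, it fits that target in time $\operatorname{polylog}(1/\gamma)$ (Theorem 3).

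### 1.4 Related Work

**Wide two-layer networks.** Mean-field theory proves global optimality under a convergence hypothesis and gives no rate [CB18, Woj20]; see [PPP26] for recent extensions. Wojtowytsch and E [WE20] use the slow growth of the norm to prove lower bounds for Lipschitz targets. For Barron targets they report dimension-independent convergence numerically. Quantitative results with polynomial width treat special targets, such as the single-index models of [MHD+23]. Boursier and Flammarion [BF25] show that gradient flow from a small initialization can fail at every width on three data points.

**Noisy training.** The closest result is due to Wei, Lee, Liu and Ma [WLLM19], who prove convergence in polynomial time at infinite width. They require an explicit regularizer, a differentiable activation, and continual replacement of neurons by new ones. We take from [CB18, WLLM19] the idea that a small, well-aligned neuron grows exponentially. The general bounds for mean-field Langevin dynamics also use a regularizer, and they deteriorate exponentially as the noise vanishes [Chi22, NWS22]. Injected noise is used in [TGH+26] to prove convergence of the empirical risk. Resetting dormant neurons is a known practical heuristic [SACE23].

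To our knowledge, Theorem 2 is the first guarantee with polynomially many samples and iterations for the whole Barron class under unregularized training of the standard network.

### 1.5 Notations

We write $p=d+2$ for the dimension of a neuron and $\|\cdot\|$ for the Euclidean norm. The inner product and norm of $L^2(\mu)$ are $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|_\mu$. Derivatives use the convention $\sigma'(0)=0$, and $J(\mathbf z)$ is the resulting Jacobian of $\varphi$. The *error signal* at $\mathbf z$ is $r=-\ell'(\varphi(\mathbf z)(x),y)$, where $\ell'$ is the derivative in the first argument. Thus $\nabla f(\mathbf z)=-J(\mathbf z)^\top r$. Outside Section 6, $O(\cdot)$ hides universal constants, and $\tilde O(\cdot)$ also hides logarithmic factors.

## 2 Main Results

We assume the following throughout. It covers the logistic loss, and the loss $\frac12(h-y)^2$ when $|y|\le1$.

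**Assumption 1.** For every $y$, the function $\ell(\cdot,y)$ is convex and nonnegative, has a 1-Lipschitz derivative, and satisfies $\ell(0,y)\le1$.

In place of smoothness of $f$, we ask that the inputs not concentrate near a hyperplane.

**Definition 1 (Spread).** The measure $\mu$ is *$(\kappa,\omega)$-spread* if $\mu(|\langle w,u\rangle|\le s)\le\kappa s+\omega$ for all unit vectors $w$ and all $s\ge0$.

If every one-dimensional marginal of $x$ has density at most $\kappa_0$, then $\mu$ is $(8\kappa_0,0)$-spread. The uniform distribution on the ball has $\kappa_0=O(\sqrt d)$. The parameter $\omega$ accommodates empirical measures.

We study Algorithm 1 of [MLF25], with a fixed iteration budget in place of its termination test.

> **Algorithm 1 (IPGD).** *Input:* radius $\gamma\in(0,1)$, stepsize $\eta$, threshold $G$, waiting period $T_{\rm esc}$, budget $T$.
>
> Set $\mathbf z_0=0$. For $t=0,\dots,T-1$:
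> 1. If $\|\nabla f(\mathbf z_t)\|\le G$ and none of the previous $T_{\rm esc}$ iterations was perturbed, add to $\mathbf z_t$ a uniform random point of the ball of radius $\gamma$ in $\mathbb R^{mp}$.
> 2. Set $\mathbf z_{t+1}=\mathbf z_t-\eta\nabla f(\mathbf z_t)$.

From now on, $\mathbf z_t$ denotes the iterate after Step 1. We call $H=\eta T$ the *horizon* and put $\tau=\eta T_{\rm esc}$.

**Definition 2 (Admissible parameters).** Let $\epsilon\in(0,1/2]$, $\kappa\ge1$ and $\iota=\log(mp/\gamma)$. The parameters are *admissible* if, for a sufficiently large universal constant $C$,

$$\tau\ge\frac{C\iota}{\epsilon},\qquad H\ge\frac{C\kappa\tau^7}{\epsilon^2},\qquad m\ge H^{C(d+\log H)},$$

$$\eta\le H^{-7},\qquad \gamma\le H^{-4},\qquad G\ge\frac{10}{\sqrt{\epsilon H}}.$$

These conditions are compatible because the lower bound on $H$ depends on $m$ only through $\log m$. For example, take $\gamma=1/m$ and $\log m=C'd\log^2(d\kappa/\epsilon)$ with $C'$ large. Then one can choose

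$$H=\tilde O(\kappa d^7\epsilon^{-9}),\qquad T=O(H^8).\tag{1}$$

Admissibility implies $H\ge C\max\{\kappa,\tau^7,p^7,\epsilon^{-9}\}$, which we use without further comment.

### 2.1 Global Convergence and Implicit Regularization

**Theorem 1 (Oracle inequality for IPGD).** Suppose the parameters are admissible and $\mu$ is $(\kappa,H^{-3})$-spread. Then $\|\varphi(\mathbf z_t)\|_{\mathcal B}\le3H$ for all $t\le T$. Moreover, with probability at least $1-1/m$,

$$f(\mathbf z_T)\le\inf_h\big\{L(h)+\epsilon\|h\|_{\mathcal B}\big\}+2\epsilon .$$

The norm bound gives an implicit region in function space. Sample $k=\lceil9H^2/\epsilon^2\rceil$ neurons with probabilities proportional to $|a_j|\|w_j\|$, and reweight them. By Maurey's argument [Bar93], the expected squared $L^2$ error is at most $9H^2/k$. Hence every iterate is within $\epsilon$ of a network of width $k$, which under (1) is polynomial although $m$ is exponential.

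### 2.2 Learning the Barron Class

For a distribution $P$, write $L_P(h)=\mathbb E_P\,\ell(h(x),y)$.

**Theorem 2 (Agnostic learning without regularization).** Let $P$ be $(\kappa/2,0)$-spread and let $\chi\in(0,1)$. Run IPGD with admissible parameters on the empirical measure of $N\ge H^5\log(2/\chi)$ independent samples from $P$. With probability at least $1-\chi-1/m$,

$$L_P(\varphi(\mathbf z_T))\le\inf_h\big\{L_P(h)+\epsilon\|h\|_{\mathcal B}\big\}+3\epsilon .$$

Taking $\epsilon=\delta/(B+3)$, IPGD comes within $\delta$ of every predictor of Barron norm at most $B$. By (1), it needs $\operatorname{poly}(d,\kappa,B,1/\delta)$ samples and iterations. We have not optimized the exponents.

The width is exponential, so the total computation is not polynomial. Some super-polynomial cost is expected: under a lattice hardness assumption, agnostic regression is already hard for a single ReLU with Gaussian inputs [DKR23].

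### 2.3 Failure Without Dead Neurons

Now replace $\sigma$ by the leaky ReLU $\sigma_\alpha(s)=\max\{s,\alpha s\}$, with $\sigma_\alpha'(0)=\alpha$. Consider the squared loss $\frac12(h-y)^2$ and the population measure

$$d=1,\qquad x\sim\mathrm{Unif}[-1,1],\qquad y=(1+|x|)/2.\tag{2}$$

For every $\alpha\in[0,1)$, three neurons represent this target exactly.

**Theorem 3 (Leaky ReLU is exponentially slower).** For each $\alpha\in(0,1)$ there is $c>0$ such that the following holds for all sufficiently small $\gamma$. Run IPGD on (2) with $m\le\gamma^{-c}$, $\eta\le\gamma^2$, $\tau\ge\log(1/\gamma)$ and any $G\ge0$. With probability at least $1-\gamma^c$, every iterate with $\eta t\le\gamma^{-c}$ satisfies $f(\mathbf z_t)\ge1/96$.

For comparison, fix $\epsilon$ and take $m=\lfloor\gamma^{-c}\rfloor$ and $\eta=\gamma^2$. The measure (2) is $(4,0)$-spread and its target has Barron norm at most 3. For small $\gamma$, Theorem 1 therefore gives the ReLU network a loss of at most $5\epsilon$ at horizon $O(\epsilon^{-9}\log^7(1/\gamma))$.

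## 3 Establishing Implicit Regularization of IPGD

Sections 3 and 4 assume the hypotheses of Theorem 1. Since $\sigma$ is homogeneous and 1-Lipschitz, the following hold at every input:

$$J(\mathbf z)\mathbf z=2\varphi(\mathbf z),\qquad |J(\mathbf z)\mathbf v|\le\|\mathbf z\|\|\mathbf v\|,\qquad|\varphi(\mathbf z+\mathbf v)-\varphi(\mathbf z)|\le\|\mathbf z\|\|\mathbf v\|+\tfrac12\|\mathbf v\|^2.\tag{3}$$

Assumption 1 gives $\|r\|_\mu^2\le2f(\mathbf z)$. If predictors $h,h'$ have error signals $r,r'$, integrating the standard inequalities for smooth convex functions [Nes18, Theorem 2.1.5] gives

$$\tfrac12\|r'-r\|_\mu^2\ \le\ L(h')-L(h)+\langle r,h'-h\rangle_\mu\ \le\ \tfrac12\|h'-h\|_\mu^2.\tag{4}$$

Define the *imbalance* $I(z)=\max\{a^2-\|w\|^2,0\}$ of a neuron, and let $I(\mathbf z)=\sum_jI(z_j)$. The next lemma replaces Hessian bounds. It holds at every width, including $m=1$.

**Lemma 1 (Linearization error).** The function $E=\varphi(\mathbf z+\mathbf v)-\varphi(\mathbf z)-J(\mathbf z)\mathbf v$ satisfies

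$$\|E\|_\mu\le\tfrac12\|\mathbf v\|^2+\sqrt\kappa\,\|\mathbf z\|^{1/2}\|\mathbf v\|^{3/2}+\Big(H^{-3/2}\|\mathbf z\|+\sqrt{I(\mathbf z)}\Big)\|\mathbf v\|.$$

*Proof.* Take one neuron $z=(a,w)$ with increment $v=(\dot a,\dot w)$. Put $A=\langle w,u\rangle$ and $B=\langle\dot w,u\rangle$. Its contribution to $E$ is

$$\dot a\,[\sigma(A+B)-\sigma(A)]+a\,[\sigma(A+B)-\sigma(A)-\sigma'(A)B].$$

The first term has absolute value at most $\|v\|^2/2$. The second bracket has absolute value at most $\|\dot w\|$, and it vanishes unless $|A|\le\|\dot w\|$. For $w\ne0$, this event has measure at most $\min\{1,\ \kappa\|\dot w\|/\|w\|+H^{-3}\}$. Since $|a|\le\|w\|+\sqrt{I(z)}$, the second term has $L^2(\mu)$ norm at most

$$\sqrt\kappa\,\|w\|^{1/2}\|\dot w\|^{3/2}+H^{-3/2}\|w\|\|\dot w\|+\sqrt{I(z)}\,\|\dot w\|.$$

This bound also holds when $w=0$. Sum over the neurons, using Hölder's inequality with exponents $4$ and $4/3$ for the first term and Cauchy–Schwarz for the others. ∎

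Write $f_t=f(\mathbf z_t)$ and $\nabla f_t=\nabla f(\mathbf z_t)$. Let $r_t$ be the error signal at $\mathbf z_t$, and put $c_t=\langle r_t,\varphi(\mathbf z_t)\rangle_\mu$. Convexity and (3) give

$$c_t\le L(0)-f_t\le1,\qquad\|\mathbf z_t-\eta\nabla f_t\|^2=\|\mathbf z_t\|^2+4\eta c_t+\eta^2\|\nabla f_t\|^2.\tag{5}$$

We now obtain discrete versions of the norm growth bound of [Woj20] and the balancedness property of [DHL18].

**Proposition 1 (Trajectory bounds).** For every realization of the perturbations and all $t\le T$,

$$f_t\le2,\qquad\|\mathbf z_t\|^2\le1+4\eta\sum_{k<t}c_k\le5H,\qquad I(\mathbf z_t)\le H^{-2}.\tag{6}$$

Moreover, there are $e_t\ge0$ with $\sum_{t<T}e_t=O(1/H)$ such that

$$f_{t+1}\le f_t-\tfrac\eta2\|\nabla f_t\|^2+e_t.\tag{7}$$

*Proof.* We use induction. At $t=0$ we have $\|\mathbf z_0\|\le\gamma$ and $f_0\le1+O(\gamma^2)$. If (6) holds at time $t$, then $\|r_t\|_\mu\le2$ and $\|\nabla f_t\|\le5\sqrt H$.

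*Gradient steps.* Apply Lemma 1 with $\mathbf v=-\eta\nabla f_t$. Since $\kappa\le H$ and $\eta\le H^{-7}$,

$$\|E\|_\mu\le O(\eta H^{-2})+4\eta H^{-1}\|\nabla f_t\|.$$

By (3), the network changes by $O(\eta H)$. The upper bound in (4) yields

$$f(\mathbf z_t+\mathbf v)\le f_t-\eta\|\nabla f_t\|^2+2\|E\|_\mu+O(\eta^2H^2)\le f_t-\tfrac\eta2\|\nabla f_t\|^2+O(\eta H^{-2}).$$

The increment of each neuron satisfies $a\dot a=\langle w,\dot w\rangle$. Hence $I$ increases by at most $\eta^2\|\nabla f_t\|^2$. These quantities sum to at most $25\eta H^2\le25H^{-5}$ over the whole run.

*Perturbations.* There are at most $H/\tau+1\le H$ perturbations. By (3), (4) and Cauchy–Schwarz, each increases $f$, $\|\mathbf z\|^2$ and $I$ by $O(\gamma\sqrt H)$. Their total effect is $O(H^{-5/2})$.

Summing these estimates and using (5) gives (7) and closes the induction. ∎

In particular, $\|\varphi(\mathbf z_t)\|_{\mathcal B}\le\|\mathbf z_t\|^2/2\le3H$, which is the first claim of Theorem 1.

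## 4 Establishing Global Convergence of IPGD

The proof uses three propositions. The first finds an interval on which the error signal is almost constant.

**Proposition 2 (A quiet window).** There are a perturbed iteration $t_0\le T-T_{\rm esc}$ and a time $t_*\in W:=\{t_0,\dots,t_0+T_{\rm esc}\}$ such that $c_{t_*}\ge-\epsilon$ and, for all $t\in W$,

$$\|\mathbf z_t-\mathbf z_{t_0}\|\le1,\qquad\|r_t-r_{t_*}\|_\mu\le\nu:=\frac1{24\tau}.$$

The second shows that every direction is occupied at the start of that interval. Put $\gamma_0=\gamma/\sqrt{mp}$.

**Proposition 3 (Revival of dead neurons).** With probability at least $1-1/m$, the following holds. Immediately after each perturbation, and for each unit vector $z^\star\in\mathbb R^p$, some neuron satisfies $\|z_j/\gamma_0-z^\star\|\le\epsilon/100$.

The third shows that a neuron correlated with the error signal must grow. Let $\Lambda(z)=\langle r_{t_*},\psi(z)\rangle_\mu$.

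**Proposition 4 (Growth of an aligned neuron).** Suppose that at time $t_0$ a neuron $z\ne0$ satisfies $I(z)=0$ and $\Lambda(z)\ge\frac\epsilon3\|z\|^2$. Then its norm grows by a factor of at least $e^{\epsilon\tau/12}$ over $W$.

We first deduce the theorem.

*Proof of Theorem 1.* Work on the event of Proposition 3. We claim that

$$\big|\langle r_{t_*},\sigma(\langle w,u\rangle)\rangle_\mu\big|\le\epsilon\quad\text{for every unit vector }w.\tag{8}$$

Suppose some $w$ violates this. For one choice of sign, the unit vector $z^\star=(\pm\frac35,\frac45w)$ has $\Lambda(z^\star)\ge0.48\epsilon$. Let $z$ be the neuron that Proposition 3 provides for $z^\star$ at time $t_0$. By (3) and $\|r_{t_*}\|_\mu\le2$,

$$I(z)=0,\qquad\Lambda(z)\ge0.45\,\epsilon\gamma_0^2\ge\tfrac\epsilon3\|z\|^2.$$

By Proposition 4, its norm at the end of $W$ is at least $\frac12\gamma_0e^{\epsilon\tau/12}\ge\frac12\gamma_0e^{2\iota}>2$. By Proposition 2, that norm is at most $2\gamma_0+1\le2$. This contradiction proves (8).

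It follows that $\langle r_{t_*},h\rangle_\mu\le\epsilon\|h\|_{\mathcal B}$ for every $h$. By convexity,

$$f_{t_*}\le L(h)+\langle r_{t_*},h\rangle_\mu-c_{t_*}\le L(h)+\epsilon\|h\|_{\mathcal B}+\epsilon.$$

Finally, (7) gives $f_T\le f_{t_*}+O(1/H)\le f_{t_*}+\epsilon$. ∎

*Proof of Proposition 2.* Put $\delta_t=f_t-f_{t+1}+e_t$ for $0\le t<T$, and $\delta_t=0$ otherwise. By Proposition 1, $\delta_t\ge\frac\eta2\|\nabla f_t\|^2$ for $t<T$, and $\sum_t\delta_t\le f_0+O(1/H)\le2$.

*Choice of $t_*$.* Since $\|\mathbf z_T\|^2\ge0$, (6) shows that the average of $c_t$ over $t<T$ is at least $-1/(4H)\ge-\epsilon/2$. As $c_t\le1$, at least a fraction $\epsilon/4$ of these times have $c_t\ge-\epsilon$.

Each of the following three conditions fails for at most a fraction $\epsilon/25$ of the times:

$$\|\nabla f_t\|^2\le\frac{100}{\epsilon H},\qquad\sum_{k=t-T_{\rm esc}}^{t+T_{\rm esc}-1}\delta_k\le F:=\frac{100\tau}{\epsilon H},\qquad t\le T-T_{\rm esc}.$$

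For the first two this is Markov's inequality, since the left sides average at most $4/H$ and $4\tau/H$. Hence some $t_*$ satisfies all three conditions and $c_{t_*}\ge-\epsilon$.

Because $\|\nabla f_{t_*}\|\le G$, some iteration $t_0\in[t_*-T_{\rm esc},t_*]$ was perturbed. Otherwise Step 1 would have perturbed $t_*$ itself. No other iteration of $W$ is perturbed.

*The parameters move little.* As in the "improve or localize" lemma of [JNG+21], Cauchy–Schwarz gives, for $t,t'\in W$,

$$\|\mathbf z_t-\mathbf z_{t'}\|^2\le2\tau F=\frac{200\tau^2}{\epsilon H}=:\rho^2\le1.$$

*The error signal moves little.* Fix $t\in W$, and let $E$ be the linearization error at $\mathbf z_{t_*}$ for the increment $\mathbf z_t-\mathbf z_{t_*}$. The lower bound in (4) gives

$$\tfrac12\|r_t-r_{t_*}\|_\mu^2\le f_t-f_{t_*}+\rho\|\nabla f_{t_*}\|+2\|E\|_\mu.$$

Here $f_t-f_{t_*}\le F+O(1/H)=O(\rho^2)$ and $\rho\|\nabla f_{t_*}\|\le\rho^2$. By Lemma 1 and (6),

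$$\|r_t-r_{t_*}\|_\mu^2=O\big(\rho^2+\sqrt\kappa\,H^{1/4}\rho^{3/2}\big)=O\Big(\frac{\tau^2}{\epsilon H}+\frac{\sqrt\kappa\,\tau^{3/2}}{\epsilon^{3/4}\sqrt H}\Big).$$

Since $H\ge C\kappa\tau^7/\epsilon^2$, this is $O(C^{-1/2}\tau^{-2})$, which is at most $\nu^2$ for large $C$. ∎

*Proof of Proposition 3.* We look for a neuron that stays dead through the first $k-1$ perturbations and lands near $\gamma_0z^\star$ at the $k$-th. This event depends only on the perturbations, and not on the data or on when they are applied.

*Reduction to Gaussian walks.* Draw the perturbations in advance. Write the $i$-th as $\gamma_0\theta_i\mathbf g^{(i)}$, where $\mathbf g^{(i)}$ is standard Gaussian in $\mathbb R^{mp}$ and

$$\theta_i=U_i^{1/(mp)}\sqrt{mp}\,/\,\|\mathbf g^{(i)}\|$$

for an independent $U_i\sim\mathrm{Unif}[0,1]$. By Gaussian concentration, $|\theta_i-1|\le m^{-1/4}$ for all $i\le H$, except with probability $He^{-\Omega(\sqrt m)}$. For a neuron $j$, let $S_i=\sum_{l\le i}g_j^{(l)}\in\mathbb R^p$. These walks are independent across neurons.

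*A tube of sufficient probability.* Fix $k\le H$ and a unit vector $z^\star$. Set

$$\zeta=\epsilon/400,\qquad A=\sqrt p+\sqrt{2\log(2H)},\qquad s_i=\sqrt{\min\{i,k-i\}},$$

and define the symmetric set of paths

$$\mathcal T=\{\|S_i\|\le2As_i\text{ for }0<i<k,\ \text{ and }\|S_k\|\le\zeta\}.$$

The bridge $S_i-\frac ikS_k$ is independent of $S_k$, and its coordinates have variance at most $s_i^2$. By Gaussian concentration and a union bound, its norm is at most $As_i$ for all $i$ with probability at least $1/2$. Also $\mathbb P(\|S_k\|\le\zeta)\ge(\zeta/(3\sqrt{kp}))^p$. Therefore $\mathbb P(S\in\mathcal T)\ge H^{-O(p)}$.

Let $\mathbf e$ be the unit vector of the bias coordinate. Shift the tube by the path

$$h_0=0,\qquad h_i=-8As_i\,\mathbf e\quad(0<i<k),\qquad h_k=z^\star.$$

Since $(\sqrt i-\sqrt{i-1})^2\le1/i$, its energy is $\mathcal E=\sum_i\|h_i-h_{i-1}\|^2=O(A^2\log H)$. The Gaussian change-of-measure formula and the symmetry of $\mathcal T$ give the classical bound

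$$\mathbb P(S\in h+\mathcal T)=e^{-\mathcal E/2}\,\mathbb E\Big[\mathbf 1_{\{S\in\mathcal T\}}\cosh\sum_i\langle h_i-h_{i-1},S_i-S_{i-1}\rangle\Big]\ge e^{-\mathcal E/2}\,\mathbb P(S\in\mathcal T).$$

The right side is at least $H^{-O(d+\log H)}\ge m^{-1/2}$.

*A walk in the shifted tube stays dead.* Suppose $S\in h+\mathcal T$ and the bounds on $\theta_i$ hold. The increments of $S$ are then $O(A\sqrt H)$. Hence $\tilde S_i=\sum_{l\le i}\theta_lg_j^{(l)}$ differs from $S_i$ by $O(AH^{3/2}m^{-1/4})\le\zeta$.

For $0<i<k$, the bias coordinate of $\tilde S_i$ is at most $-5As_i$, and the other coordinates have norm at most $3As_i$. A neuron at $\gamma_0\tilde S_i$ thus has $\langle w,u\rangle<0$ for every input, so its gradient is zero. By induction, $z_j=\gamma_0\tilde S_i$ immediately after the $i$-th perturbation, for all $i\le k$. In particular, $\|z_j/\gamma_0-z^\star\|\le2\zeta$ after the $k$-th.

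*Union bound.* The probability that none of the $m$ walks lies in $h+\mathcal T$ is at most $e^{-\sqrt m}$. Take a union bound over $k\le H$ and a $2\zeta$-net of the sphere, which together give at most $H(2/\zeta)^p\le m$ cases. The total failure probability is at most $1/m$, and $4\zeta=\epsilon/100$. ∎

*Proof of Proposition 4.* Put $q_0=\epsilon/3$ and $q_i=q_0(1-12\eta\nu i)$. Then $q_i\in[q_0/2,q_0]$ for $i\le T_{\rm esc}$, and $\nu\le q_0/3$. We show by induction that after $i$ steps the neuron satisfies $\Lambda(z)\ge q_i\|z\|^2$, and that each step multiplies its norm by at least $1+\eta q_0/2$.

Let $t=t_0+i$. The next increment is $v=\eta J(z)^\top r_t$. Put $V=\|v\|/(\eta\|z\|)\le2$. By (3) and Proposition 2,

$$\langle z,v\rangle=2\eta\langle r_t,\psi(z)\rangle_\mu\ge\eta(2q_i-\nu)\|z\|^2.$$

Hence $V\ge2q_i-\nu$ and $\|z+v\|\ge(1+\eta q_0/2)\|z\|$.

The imbalance of the neuron is at most the sum of its previous squared increments in $W$. Its norm has been increasing, so $I(z)\le4\eta\tau\|z\|^2$. Lemma 1, applied to this neuron, gives

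$$\|E\|_\mu\le\big(\eta+\sqrt{2\kappa\eta}+H^{-3/2}+2\sqrt{\eta\tau}\big)\|z\|\|v\|\le\tfrac\nu2\|z\|\|v\|.$$

Also $\langle r_{t_*},J(z)v\rangle_\mu\ge\|v\|^2/\eta-\nu\|z\|\|v\|$. Together these yield

$$\Lambda(z+v)\ge\Lambda(z)+\eta\|z\|^2(V^2-2\nu V).$$

Since $\|z+v\|\le(1+\eta V)\|z\|$ and $q_i\eta V\le\nu$,

$$\Lambda(z+v)-q_i\|z+v\|^2\ge\eta\|z\|^2\,V(V-2q_i-3\nu).$$

The last factor is at least $-4\nu$, and it is negative only when $V\le3q_0$. The right side is therefore at least $-12\eta\nu q_0\|z+v\|^2$, which closes the induction. Finally, $(1+\eta q_0/2)^{T_{\rm esc}}\ge e^{\epsilon\tau/12}$. ∎

## 5 Application: Agnostic Learning

*Proof of Theorem 2.* Let $\mu$ be the empirical measure. We use the relative deviation inequality of Vapnik and Chervonenkis [BBL05, Theorem 5.1]. For a class of sets with growth function $\mathcal S$, it implies that with probability at least $1-\chi/2$, every set $A$ in the class satisfies

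$$\mu(A)\le2P(A)+4\,\frac{\log\mathcal S(2N)+\log(8/\chi)}N.$$

Slabs have $\log\mathcal S(2N)=O(d\log N)$. Hence $\mu$ is $(\kappa,H^{-3})$-spread on this event, and Theorem 1 applies.

By the contraction inequality, the unit ball of $\|\cdot\|_{\mathcal B}$ has Rademacher complexity at most $2/\sqrt N$. If $\|h\|_{\mathcal B}\le3H$, then $|h|\le3H$. On that range, $\ell$ is $O(H)$-Lipschitz and bounded by $O(H^2)$. Symmetrization, contraction and the bounded differences inequality give, with probability at least $1-\chi/2$,

$$\sup_{\|h\|_{\mathcal B}\le3H}|L(h)-L_P(h)|=O\Big(H^2\sqrt{\log(2/\chi)/N}\Big)\le\frac\epsilon2.$$

This covers the output of IPGD. It also covers all relevant comparators: $h=0$ has penalized risk at most 1, so the infimum may be restricted to $\|h\|_{\mathcal B}\le1/\epsilon$. Applying the bound to both sides of Theorem 1 completes the proof. ∎

**Arbitrary input distributions.** The spread assumption can be enforced by preprocessing. Replace each training input once by $x'=(1-\epsilon^2)x+\epsilon^2\xi$, with $\xi$ uniform in the unit ball. The new distribution is $(O(\sqrt d/\epsilon^2),0)$-spread.

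A comparator with penalized risk at most 1 has $|h(x')-h(x)|\le2\epsilon$, so by (4) its risk increases by at most $4\epsilon$. By Jensen's inequality, the averaged predictor $x\mapsto\mathbb E_\xi\,\varphi(\mathbf z_T)(x')$ satisfies the bound of Theorem 2 for *every* $P$, with $7\epsilon$ in place of $3\epsilon$.

## 6 Establishing Failure Without Dead Neurons

We show that every neuron becomes affine on $[-1,1]$ and much larger than the perturbations. In this section, constants may depend on $\alpha$. Write $w=(s,b)$ and

$$\Gamma(w)=\mathbb E[y\,\sigma_\alpha(\langle w,u\rangle)],\qquad D(w)=\mathbb E[y\,\sigma_\alpha'(\langle w,u\rangle)\,u].$$

While the network is small, each neuron approximately follows the vector field $X(a,w)=(\Gamma(w),aD(w))$.

**Lemma 2 (Two conserved quantities).** There is a positively 2-homogeneous function $\Pi(w)=\Theta(s^2)$ with Lipschitz gradient such that $\Pi$ and $Q(z)=a^2-\|w\|^2+\Pi(w)$ have zero derivative along $X$. Moreover, with $M=|a|+|\Gamma(w)|$,

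$$|Q(z)|=O\big(M(M+|s|)\big).\tag{9}$$

*Proof.* For $s>0$, the vector $D=(D_1,D_2)$ is a Lipschitz function of $\theta=b/s$. Since $y$ is even, $D_1=0$ for $|\theta|\ge1$. Since $y\ge1/2$, we have $D_2\ge\alpha/3$. For $|\theta|\le1$ we also have

$$D_2-\theta D_1=\mathbb E[y\,\sigma_\alpha'\cdot(1-\theta x)]/\sqrt2\ge\alpha/3.$$

The function $\Gamma$ is even in $s$ and increases in $b$ at rate at least $\alpha/3$. Its zero set is therefore $\{b=\theta_*|s|\}$ for some $\theta_*$. Define

$$\Pi(w)=s^2R(b/|s|),\qquad(\log R)'=-\frac{2D_1}{D_2-\theta D_1},\qquad R(\theta_*)=1+\theta_*^2,$$

with $\Pi=0$ when $s=0$. The function $(\log R)'$ is Lipschitz and vanishes outside $[-1,1]$. Hence $\Pi=\Theta(s^2)$ and $\nabla\Pi$ is Lipschitz. For $s>0$,

$$\langle\nabla\Pi,D\rangle=s\,[2RD_1+R'(D_2-\theta D_1)]=0.$$

The case $s<0$ follows by symmetry, and $\nabla\Pi=0$ when $s=0$. The function $a^2-\|w\|^2$ is conserved as well, because $\langle w,D\rangle=\Gamma$.

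Finally, $\|w\|^2-\Pi(w)$ vanishes where $\Gamma$ does, and $w$ is within $O(|\Gamma(w)|)$ of that set. Thus $\|w\|=O(|\Gamma|+|s|)$ and $\big|\|w\|^2-\Pi\big|=O(\|w\||\Gamma|)$, which gives (9). ∎

*Proof of Theorem 3.* Let $\beta\in(0,1/4]$ be a constant to be fixed below.

*Initialization.* After the first perturbation, each $z_j/\gamma$ has density $O(m^{3/2})$ on the unit ball of $\mathbb R^3$. Integrating first in $a$ shows that the part of this ball where $|Q|\le\gamma^\beta$ has volume $O(\gamma^{\beta/2})$. So, with probability $1-O(m^{5/2}\gamma^{\beta/2})$, every neuron starts with $|Q(z_j)|\ge\gamma^{2+\beta}$. We work on this event.

*Alignment.* Let $t_1=\lfloor\log(1/\gamma)/(8\eta)\rfloor$. There is no further perturbation up to time $t_1$. By induction, during this period,

$$\|r_t\|_\mu\le1,\qquad\|\mathbf z_t\|\le\gamma e^{\eta t}\le\gamma^{7/8},\qquad|\varphi(\mathbf z_t)|\le\gamma^{7/4}.$$

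In particular, $f_t$ is close to $L(0)=7/24$. Each neuron moves by $\eta X(z)+O(\eta\gamma^{5/2})$ per step. By Lemma 2 and $\eta\le\gamma^2$, its values of $\Pi$ and $Q$ change by $O(\gamma^3)$ in total. Consequently,

$$|s|=O(\gamma),\qquad|a^2-b^2|=O(\gamma^2),\qquad M=\Omega(\gamma^{1+\beta}),\tag{10}$$

where the last bound follows from (9).

Any two inputs satisfy $\langle u,u'\rangle\ge0$, and the mean of $\langle u,u'\rangle$ over $u'$ is $1/2$. Hence $\langle u,D(w)\rangle\ge\alpha/4$ for all $u$ and $w$. The difference quotients of $\sigma_\alpha$ lie in $[\alpha,1]$, so one step gives

$$a^+=a+\eta\Gamma+O(\eta\gamma^{5/2}),\qquad\Gamma^+=\Gamma+\eta qa+O(\eta\gamma^{5/2})$$

for some $q\in[\alpha^2/8,1]$. The product $Y=a\Gamma$ therefore satisfies

$$Y^+\ge Y+\eta(\Gamma^2+qa^2)-O(\eta\gamma^3)\ge Y+c'\eta\big(|Y|+\gamma^{2+2\beta}\big).$$

Here we used (10), and $c'>0$ does not depend on $\beta$.

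Initially $Y\ge-\gamma^2$. The quantity $|Y|+\gamma^{2+2\beta}$ contracts geometrically while $Y<0$ and grows geometrically afterward. Thus $Y\ge\gamma^{2-2\beta}$ once $\eta t\ge11\beta\log(1/\gamma)/c'$. Choose $\beta=\min\{1/4,c'/100\}$, so that this happens before $t_1$. Combining it with (10) and $|\Gamma|\le\|w\|$, we obtain at time $t_1$

$$a_jb_j>0,\qquad|a_j|,|b_j|\ge\tfrac12\gamma^{1-\beta},\qquad|s_j|=O(\gamma)\qquad\text{for all }j.$$

*Trapping.* Let $O_*(\cdot)$ also hide a fixed power of $\gamma^{-c}$. Up to time $\eta t=\gamma^{-c}$ there are $O_*(1)$ perturbations. The relations (5) remain valid for $\sigma_\alpha$, and $\|\nabla f\|\le(1+\|\mathbf z\|^2)\|\mathbf z\|$. For small $c$, induction gives $\|\mathbf z_t\|^2\le5\gamma^{-c}$.

We claim that, from $t_1$ until that time,

$$a_jb_j>0,\qquad|a_j|,|b_j|\ge\tfrac14\gamma^{1-\beta}>|s_j|\qquad\text{for all }j.\tag{11}$$

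As long as (11) holds, the network equals $Ax+B$, where $A=\sum_j\lambda_ja_js_j$ and $B=\sum_j\lambda_ja_jb_j$ for fixed $\lambda_j\in\{1/\sqrt2,\alpha/\sqrt2\}$. With $e=3/4-B$, a gradient step reads

$$s_j^+=s_j-\eta\lambda_ja_jA/3,\qquad b_j^+=b_j+\eta\lambda_ja_je,\qquad a_j^+=a_j+\eta\lambda_j(b_je-s_jA/3).$$

The first update multiplies the vector $(s_j)_j$ by $\mathrm{Id}-\frac\eta3vv^\top$ with $v=(\lambda_ja_j)_j$, so it cannot increase its norm. Including the perturbations, both this norm and $|A|$ remain $O_*(\gamma)$. It follows that

$$e^+=(1-\eta K)e+O_*(\eta\gamma^2),\qquad K=\sum_j\lambda_j^2(a_j^2+b_j^2)\in[0,1/\eta].$$

At time $t_1$ we have $e>0$, and each perturbation changes $e$ by $O_*(\gamma)$. Hence $e\ge-O_*(\gamma)$ throughout.

Each gradient step can therefore decrease $|a_j|$ or $|b_j|$ by at most $O_*(\eta\gamma)$, and each perturbation by at most $\gamma$. The total decrease is $O_*(\gamma)$. If $c$ is small enough relative to $\beta$, this is less than $\frac14\gamma^{1-\beta}$, so (11) persists by induction. The same choice makes the failure probability at most $\gamma^c$.

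The network thus remains affine on $[-1,1]$. Every affine predictor has loss at least $\frac12\operatorname{Var}(y)=1/96$. ∎

## 7 Conclusion

For wide two-layer ReLU networks, isotropic infinitesimal perturbations and a finite training horizon achieve an oracle inequality of the kind usually obtained from weight decay. Dead neurons make this possible because they remain small enough for the perturbations to redirect. Three questions remain open.

**Sharp rates.** Our exponents are far from those of explicit Barron-norm regularization. We do not know whether IPGD attains the optimal rate, or whether it generalizes on noiseless data without early stopping.

**Polynomial width.** Proposition 3 covers every direction in $\mathbb R^{d+2}$. Targets that depend on a few linear features may need far fewer directions.

**A single perturbation.** Our proof uses repeated perturbations, so it does not cover GD from a small random initialization. The counterexample of [BF25] concerns that algorithm, but its data are not spread in the sense that Theorem 1 requires.
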